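\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{enumerate}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jto}{\rightsquigarrow}

\title{\bf Power-Law Extremes and a Jump Transition for\\ Seasonal FIEGARCH Processes\\ Near the Stationarity Boundary}
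\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We study samples of size $n$ from a stationary seasonal FIEGARCH process whose memory parameter $d_n<1/2$ satisfies $(1-2d_n)\ln n\to a\in(0,\infty)$. The innovations are symmetric, with a density and all exponential moments, and the short-memory filter does not vanish at the first seasonal frequency. The returns have moments of every order. Nevertheless, after division by random seasonal factors inherited from the remote past, their extremes converge to a Cox cluster process with an explicit finite tail index $\tau$, directed by a Gaussian multiplicative chaos. The extremal index is smaller than one, and each cluster stays within one season. The normalized cumulative return converges to a multifractal random walk if $\tau\ge2$. If $\tau<2$, its finite-dimensional distributions converge to those of a $\tau$-stable process run in multifractal time. Without seasonal adjustment, a single random season carries asymptotically all of the realized variance.
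\end{abstract}

\section*{Introduction}

The FIEGARCH model of Bollerslev and Mikkelsen (1996) adds long memory to the exponential GARCH model of Nelson (1991). Periodic versions, designed for intraday returns, were proposed by Bordignon et al.\ (2009). Lopes and Prass (2013) gave a probabilistic foundation to the seasonal version, called SFIEGARCH. They showed that it exists exactly when the memory parameter satisfies $d<1/2$, that it is then stationary and ergodic, and that it has moments of every order under the usual light-tailed innovations. For fixed $d$, these facts give a simple picture of a long sample. The realized variance grows linearly and is shared equally among the seasons. The cumulative return is asymptotically Brownian. The largest return grows more slowly than any power of the sample size.

Fitted models can be far from this picture. For $n=4232$ hourly S\&P500 returns, Lopes and Prass (2013) estimate $d=0.4532$. The correlation of the log-volatility at a lag equal to the whole sample is of order $n^{2d-1}$, which here is $0.46$, so the ergodic theorem says little about such a sample. The same authors keep the outliers in their data in order to see whether the model accounts for them. This raises the question that we address: what do the extremes, the realized volatility and the price path of an SFIEGARCH sample look like when $n^{2d-1}$ is not small?

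We answer it in the limit $(1-2d_n)\ln n\to a\in(0,\infty)$, with the period and all other parameters fixed. We assume symmetric innovations with a density and all exponential moments, and a short-memory filter that does not vanish at the first seasonal frequency. The answer is governed by the number
\[
\tau=\frac1\kappa\sqrt{\frac{2a}{1-e^{-a}}},
\]
where $\kappa^2$, given in \eqref{eq:kappa}, is proportional to the mean squared gain of the short-memory filter over the seasonal frequencies. The shocks that occurred long before the sample fix a random periodic pattern in the volatility. After this pattern is divided out, the following statements hold.
\begin{enumerate}[\bf 1.]
\item The realized power variations of order $u\le\tau$ converge to Gaussian multiplicative chaos (Theorem \ref{thm:chaos}).
\item The extreme returns converge to a Cox cluster process with Pareto intensity of index $\tau$. The cluster law is explicit, the extremal index is smaller than one, and the members of a cluster are separated by multiples of the period (Theorem \ref{thm:ext} and Corollary \ref{cor:max}). This is our main result.
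\item The cumulative return has a continuous limit, a multifractal random walk, when $\tau\ge2$. When $\tau<2$, the limit of its finite-dimensional distributions is a time-changed $\tau$-stable process, which has jumps (Theorem \ref{thm:price}).
\end{enumerate}
For the unadjusted returns, one random season dominates all the others (Corollary \ref{cor:raw}). Period one gives the ordinary FIEGARCH model. The chaos limit for $u<\tau$ and the continuous price limit for $\tau>2$ are also proved for $a=0$.

For fixed $d$, limit theorems for power variations of long-memory EGARCH processes are due to Surgailis and Viano (2002). Breidt and Davis (1998) found no extremal clustering in stochastic volatility models with Gaussian log-volatility. Mikosch and Rezapour (2013) obtain clustering by starting from a heavy-tailed volatility. Here both the power law and the clusters are produced by memory.

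Multiplicative chaos is due to Kahane (1985), and the multifractal random walk to Bacry et al.\ (2001). Saichev and Sornette (2006) observed approximate multifractality in exponentials of long-memory processes, and Muzy et al.\ (2006) discussed tail exponents in multifractal samples. Convergence to chaos for continuous-time Gaussian models with a vanishing Hurst index was proved by Neuman and Rosenbaum (2018), Hager and Neuman (2020) and Forde et al.\ (2022). Junnila (2020) constructed chaos from non-Gaussian fields. The closest predecessors of our main theorem are Bovier and Hartung (2015), on variable speed branching Brownian motion, and Fels and Hartung (2020), on the scale-inhomogeneous Gaussian free field. Our condition $a>0$ plays the role of their weak correlation regime. Their proofs use Gaussian comparison together with a branching or Gibbs--Markov property. These are not available for an SFIEGARCH process, in which moreover the same shocks drive the returns and the volatility. The stable limit is related to the freezing phenomenon established for log-correlated Gaussian fields by Madaule et al.\ (2016).

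Our proofs use the time filtration in place of a branching structure. They combine the telescoping of conditional expectations of McLeish (1975), moments of order slightly above one as in Biggins (1992), the change of measure of Siegmund and Yakir (2000), and a version of the conditioning principle of Jakubowski (1986). The passage from extremes to sums follows Davis and Hsing (1995).

Section \ref{sec:model} states the assumptions and the basic estimates. Section \ref{sec:chaos} treats the realized volatility, Section \ref{sec:ext} the extremes and Section \ref{sec:price} the cumulative returns. Section \ref{sec:app} evaluates the constants for the S\&P500 fit, and Section \ref{sec:concl} concludes. The proofs are collected in Appendix A.

\section{SFIEGARCH Processes Near the Boundary}\label{sec:model}

In this section we fix the asymptotic regime and separate the inherited seasonal pattern from the rest of the volatility. Congruences are modulo the period $s$, the symbol $\I$ denotes an indicator, and $\Rightarrow$ denotes convergence in law. Bounds are asserted for large $n$. The positive constants $C$ and $c$ may change from line to line, and do not depend on $n$, on times or on lags.

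\begin{defn}
Let $\{Z_t\}_{t\in\Z}$ be i.i.d.\ with mean zero and variance one. Put $g(z)=\theta z+\gamma(|z|-\E|Z_0|)$ and $\xi_t=g(Z_t)$. Let $\alpha(\cdot)$ and $\beta(\cdot)$ be real polynomials with $\alpha(0)=\beta(0)=1$ and $\beta(z)\ne0$ for $|z|\le1$. For an integer $s\ge1$ and $d<1/2$, the SFIEGARCH process is
\[
X_t=\sigma_tZ_t,\qquad \ln\sigma_t^2=\omega+\sum_{k\ge0}\lambda_{d,k}\,\xi_{t-1-k},\qquad
\sum_{k\ge0}\lambda_{d,k}z^k=\frac{\alpha(z)}{\beta(z)}(1-z^s)^{-d}.
\]
\end{defn}

We observe $X_1,\dots,X_n$. Only $d$ depends on $n$, and the following assumptions are in force throughout.
\begin{enumerate}
\item[\bf (A1)] $Z_0$ has a symmetric density, $\E e^{u|Z_0|}<\infty$ for all $u$, and $(\theta,\gamma)\ne(0,0)$.
\item[\bf (A2)] $\alpha(e^{2\pi\im/s})\ne0$.
\item[\bf (A3)] $d=d_n<1/2$, and $\delta_n:=1-2d_n$ satisfies $\delta_n\ln n\to a\in[0,\infty)$.
\end{enumerate}
The generalized error distributions with tail parameter $\nu>1$, including the Gaussian, meet the requirements on $Z_0$. Assumption (A2) holds whenever $\alpha(\cdot)$ has no zero in the closed unit disk.

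Let $\sigma_g^2=\var(\xi_0)>0$ and $f(z)=\alpha(z)/\beta(z)=\sum_jf_jz^j$. For $r\in\Z$, put $F_r=\sum_{j\equiv r}f_j$. Define
\begin{equation}\label{eq:kappa}
\kappa^2=\frac{\sigma_g^2}{4\pi}\sum_{r=1}^sF_r^2=\frac{\sigma_g^2}{4\pi s}\sum_{j=1}^{s}\big|f(e^{2\pi\im j/s})\big|^2,\qquad
\rho(h)=\frac{\sum_{r=1}^sF_rF_{r+h}}{\sum_{r=1}^sF_r^2},\qquad
\tau^2=\frac{2a}{\kappa^2(1-e^{-a})},
\end{equation}
with $\kappa,\tau>0$, and with $\tau^2=2/\kappa^2$ if $a=0$. For $a>0$,
\begin{equation}\label{eq:two}
\tau^2\kappa^2e^{-a}<2<\tau^2\kappa^2 .
\end{equation}
The first inequality will make the intensity of the extremes nondegenerate. The second will make their clusters finite.

Write $c_k=\lambda_{d,k-1}/2$ for $k\ge1$ and $c_k=0$ for $k\le0$, so that $\ln\sigma_t=\omega/2+\sum_kc_k\xi_{t-k}$. Let $\F_t=\sigma(Z_j:j\le t)$.

\begin{defn}
The \emph{seasonal factors} are the $\F_{-n}$-measurable variables
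\[
\ell_r=\exp\Big\{\frac\omega2+\sum_{j\le-n}c_{r-j}\xi_j\Big\},\qquad r=1,\dots,s.
\]
For $1\le t\le n$ with $t\equiv r$, put $U_t=\ln(\sigma_t/\ell_r)$. The \emph{adjusted return} is $Y_t=X_t/\ell_r=e^{U_t}Z_t$.
\end{defn}

Let $\psi(x)=\ln\E e^{x\xi_0}$, and set
\begin{equation}\label{eq:norm}
V_l=\sigma_g^2\sum_{k<l}c_k^2,\quad K_l(u)=\sum_{k<l}\psi(uc_k),\quad
\tau_n=\sqrt{\frac{2\ln n}{V_n}},\quad
b_n^{\tau_n}=\frac ns\,\frac{\E|Z_0|^{\tau_n}\,e^{K_n(\tau_n)}}{\tau_n\sqrt{2\pi V_n}} .
\end{equation}
For $1\le t,l\le n$, define
\[
U_t^l=U_t-\sum_{k<l}c_k\xi_{t-k},\qquad
\cE_t^l(u)=\E\big(e^{uU_t-K_n(u)}\,\big|\,\F_{t-l}\big)=e^{uU_t^l-K_n(u)+K_l(u)} .
\]
The large-scale behavior of the shocks is recorded by $\Lambda_{n,r}=\delta_n^{1/2}(\ln\ell_r-\omega/2)$ and by the processes $W_{n,r}$ with $W_{n,r}(0)=0$ and
\[
W_{n,r}(x)-W_{n,r}(x')=\frac{\sqrt s}{2\kappa\sqrt{\pi n}}\sum_{nx'<j\le nx}F_{r-j-1}\,\xi_j,\qquad x'<x\le1 .
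\]
Let $\bW_n$ be the countable family of all $\Lambda_{n,r}$ and all $W_{n,r}(x)$ with rational $x\le1$, with the product topology. Its limit $\bW$ has two independent parts. The first consists of jointly Gaussian two-sided standard Brownian motions $W_1,\dots,W_s$ with correlations $\rho(r-r')$. The second is a centered Gaussian vector $(\Lambda_r)$ with covariances $\kappa^2e^{-a}\rho(r-r')$.

The first lemma gathers the estimates on the coefficients. Unlike those for fixed $d$, they must be uniform up to $d=1/2$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[\rm\bf i)]
\item Uniformly in $d\in[1/4,1/2]$ and $k\ge1$,
\[
c_k=\frac{s^{1-d}}{2\Gamma(d)}F_{k-1}k^{d-1}+O(k^{-3/2}).
\]
Hence $|c_k|\le Ck^{-1/2}$, and $|c_{k+h}-c_k|\le Chk^{-3/2}$ for positive multiples $h$ of $s$.
\item There are $\kappa_n\to\kappa$ such that, for $0\le h<s$ and $1\le l\le\infty$,
\[
\sigma_g^2\sum_{k<l}c_kc_{k+h}=\rho(h)\,\kappa_n^2\,\frac{1-l^{-\delta_n}}{\delta_n}+O(1).
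\]
Moreover, $\rho(h)<1$ for $0<h<s$.
\item $\tau_n\to\tau$, and there is $a_0\in[0,1]$, positive if $a>0$, such that
\begin{equation}\label{eq:concave}
\frac{\tau_n^2}2(V_n-V_l)\le\Big(1-a_0\frac{\ln l}{\ln n}\Big)\ln\frac nl+C,\qquad 1\le l\le n.
\end{equation}
\item $\ln b_n=\tau_nV_n-(\ln V_n)/(2\tau_n)+O(1)$. For bounded $u$ and $1\le\eta\le2$,
\begin{equation}\label{eq:moment}
\|\cE_t^l(u)\|_\eta\le C\exp\{(\eta-1)u^2(V_n-V_l)/2\}.
\end{equation}
\item $\bW_n\Rightarrow\bW$.
\end{enumerate}
\end{lemma}

We write $A_n\jto A$ when $(\bW_n,A_n)\Rightarrow(\bW,A)$. Several such statements hold jointly if their limits are measurable functions of $\bW$, because every joint subsequential limit is then determined.

The next lemma is a local limit theorem for exponentially tilted shocks.

\begin{lemma}\label{lem:llt}
Let $u=u_n$ be bounded, $1\le l\le l'\le n$ and $v=V_{l'}-V_l$. Let $T=\sum_{l\le k<l'}c_k\xi_k'$, where the $\xi'_k$ are independent with laws $e^{uc_kx-\psi(uc_k)}\PP(\xi_0\in dx)$. Then $\E T=uv+O(1)$, $\var(T)=v+O(1)$ and
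\begin{equation}\label{eq:conc}
\sup_x\PP(x\le T\le x+1)\le C(1+v)^{-1/2}.
\end{equation}
Suppose that $v\to\infty$. Then $(T-uv)/\sqrt v\Rightarrow\mathcal N(0,1)$. If also $x_n=uv+o(\sqrt v)$, the measures $\sqrt{2\pi v}\,\PP(T-x_n\in\cdot)$ converge vaguely to Lebesgue measure.
\end{lemma}

It yields a conditional bound on the probability of a large return.

\begin{lemma}\label{lem:tail}
For all $y>0$ and $1\le t,l\le n$,
\[
\PP(|Y_t|>yb_n\,|\,\F_{t-l})\le\frac{C}{n}\,y^{-\tau_n}\Big(1+\ln\frac nl\Big)^{1/2}\cE_t^l(\tau_n).
\]
In particular, $\PP(|Y_t|>yb_n)+\PP(e^{U_t}>yb_n)\le Cy^{-\tau_n}/n$.
\end{lemma}

\section{Realized Volatility}\label{sec:chaos}

Here we find what replaces the ergodic theorem for power variations. The main tool is an inequality that bounds the effect of doubling a forecast horizon.

\begin{lemma}\label{lem:mart}
Let $\{\mathcal G_i\}_{i\in\Z}$ be a filtration and $w_1,\dots,w_N$ integrable complex random variables. Put $w_i^k=\E(w_i|\mathcal G_{i-k})$. If $1<\eta\le2$, $1\le k\le N$ and $k\le k'\le2k$, then for every $N'\le N$,
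\[
\Big\|\sum_{i\le N'}(w_i^k-w_i^{k'})\Big\|_\eta\le CN\,(k/N)^{1-1/\eta}\max_i\|w_i^k\|_\eta ,
\]
where $C$ is absolute. With $C/(\eta-1)$ in place of $C$, the maximum over $N'$ of the modulus of the sum may be taken inside the norm.
\end{lemma}

For $0<\eps<1$, $u>0$ and $0\le x\le1$, define
\begin{align*}
G_r^\eps(x)&=\kappa e^{-a/2}\int_{-\infty}^{x-\eps}\big[(x-y)^{-1/2}-|y|^{-1/2}\I\{y\le-1\}\big]\,dW_r(y),\\
M_{r,u}^\eps(x)&=\eps^{u^2\kappa^2e^{-a}/2}\int_0^xe^{uG_r^\eps(y)}\,dy .
\end{align*}
As $\eps\to0$, the covariance of $G_r^\eps$ tends to $\kappa^2e^{-a}\ln(1/|x-x'|)+O(1)$. The limit in part ii) below is therefore the distribution function of a Gaussian multiplicative chaos. Its existence is classical, but it also follows at once from our estimates. Sums over $t$ start at $t=1$.

\begin{prop}\label{prop:chaos}
\begin{enumerate}[\rm\bf i)]
\item If $u_n\to u>0$ and $l/n\to\eps\in(0,1)$, then
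\[
\frac sn\sum_{t\le nx,\ t\equiv r}\cE_t^l(u_n)\jto M^\eps_{r,u}(x)\quad\text{in }D[0,1].
\]
\item If $u^2\kappa^2e^{-a}<2$, there is a continuous, strictly increasing process $M_{r,u}$ such that
\[
\E\sup_x|M_{r,u}^\eps(x)-M_{r,u}(x)|\to0\quad\text{as }\eps\to0.
\]
\end{enumerate}
\end{prop}

Part ii) covers every $u<\tau$. By \eqref{eq:two}, it also covers $u=\tau$ when $a>0$. Put
\[
D_n(u)=\frac ns\,\E\big(e^{uT_n}\I\{T_n\le\ln b_n\}\big),\qquad T_n=\sum_{k<n}c_k\xi_{-k}.
\]

\begin{thm}\label{thm:chaos}
Assume {\rm(A1)--(A3)}. Let $0<u<\tau$, or let $u=\tau$ and $a>0$. Then, in $D[0,1]$ and jointly in $r$,
\[
\frac1{D_n(u)}\sum_{t\le nx,\ t\equiv r}e^{uU_t}\jto M_{r,u}(x)
\qquad\text{and}\qquad
\frac1{D_n(u)}\sum_{t\le nx,\ t\equiv r}\frac{|Y_t|^u}{\E|Z_0|^u}\jto M_{r,u}(x).
\]
In both cases $D_n(u)=n^{1+o(1)}e^{u^2V_n/2}$. If $u<\tau$, then $D_n(u)\sim(n/s)e^{K_n(u)}$.
\end{thm}

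\section{Extremes}\label{sec:ext}

Throughout this section $a>0$. We first describe the returns that surround a large one.

\begin{defn}
Let $c_k^*$ be the value of $c_k$ at $d=1/2$. Let $\{Z_j^*\}_{j\in\Z}$ be independent. With respect to the law of $Z_0$, let $Z_j^*$ have density proportional to $e^{\tau c^*_{-j}g(z)}$ if $j<0$, to $|z|^\tau$ if $j=0$, and to $1$ if $j>0$. The \emph{cluster sequence} is
\[
\Theta_h=Z^*_{sh}\exp\Big\{\sum_{j\in\Z}(c^*_{sh-j}-c^*_{-j})\,g(Z_j^*)\Big\},\qquad h\in\Z .
\]
The series converges absolutely by Lemma \ref{lem:basic} i).
\end{defn}

Let $\PP_t$ be the probability with density $|Y_t|^{\tau_n}/\E|Y_t|^{\tau_n}$, and $\E_t$ its expectation. Fix multiples $m=m_n$ of $s$ with $\ln m\sim(\ln n)^{3/4}$.

\begin{lemma}\label{lem:cluster}
For any $t=t_n\in[1,n]$, the finite-dimensional laws of $\{X_{t+sh}/\sigma_t\}_{h\in\Z}$ under $\PP_t$ converge to those of $\Theta$. There is $\eps_0\in(0,1)$ such that
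\begin{equation}\label{eq:cluster}
\E_t\Big(\sum_{l\le|sh|<2l}|X_{t+sh}/\sigma_t|^{\tau_n}\Big)^{\eps_0}\le Cl^{-c},\qquad 1\le l\le m .
\end{equation}
The same bound holds for $|\Theta_h|^\tau$ and all $l\ge1$. In particular, $\|\Theta\|_\tau^\tau:=\sum_h|\Theta_h|^\tau<\infty$ a.s.
\end{lemma}

Let $\mathcal S$ be the space of two-sided real sequences that tend to zero, with the supremum norm. Put $Q=\Theta/\|\Theta\|_\tau$, and define a measure on $\mathcal S$ by
\[
\mu(\cdot)=\int_0^\infty\PP(yQ\in\cdot)\,\tau y^{-\tau-1}dy .
\]
Call $\varphi:\R\to\mathbb C$ \emph{admissible} if it is continuous, vanishes near zero and has nonnegative real part. For such $\varphi$, the function $H_\varphi(\mathbf y)=1-\exp\{-\sum_h\varphi(y_h)\}$ is continuous on $\mathcal S$ and bounded by $2$.

Divide the sample into the blocks $I_i=((i-1)m,im]\cap\Z$, for $i\le N=\lfloor n/m\rfloor$, and put
\[
H_{i,r}(\varphi)=1-\exp\Big\{-\sum_{t\in I_i,\ t\equiv r}\varphi(Y_t/b_n)\Big\}.
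\]
The central step is to identify the conditional rate at which clusters arrive.

\begin{lemma}\label{lem:comp}
For admissible $\varphi$ and $x\in[0,1]$,
\[
\sum_{i\le Nx}\E\big(H_{i,r}(\varphi)\,\big|\,\F_{(i-1)m}\big)\jto M_{r,\tau}(x)\int H_\varphi\,d\mu .
\]
\end{lemma}

This rate is random, and it is driven by the same shocks as the returns. The next lemma separates the two. It holds for any block length and any $a\ge0$, and we shall also use it with $m=1$.

\begin{lemma}\label{lem:cond}
For $i\le N$, let $\zeta_i$ be $\F_{im}$-measurable with $|\zeta_i|\le1$, and put $\Delta_i=\E(1-\zeta_i|\F_{(i-1)m})$. Suppose that
\begin{enumerate}[\rm\bf a)]
\item $\max_i|\Delta_i|\to0$ in probability and $\sum_i|\Delta_i|=O_P(1)$;
\item $\sum_i\Delta_i\jto\Delta$, where $\Delta$ is a measurable function of $\bW$;
\item $n^{-1/2}\sum_i\E\big[|1-\zeta_i|\sum_{t\in I_i}(1+|\xi_t|)\big]\to0$.
\end{enumerate}
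Then $\E[\Phi(\bW_n)\prod_i\zeta_i]\to\E[\Phi(\bW)e^{-\Delta}]$ for every bounded continuous $\Phi$.
\end{lemma}

We can now state the main theorem. Point measures are taken on $[0,1]\times([-\infty,\infty]\setminus\{0\})$, with the vague topology, and $\boldsymbol\delta$ denotes a unit mass.

\begin{thm}\label{thm:ext}
Assume {\rm(A1)--(A3)} with $a>0$. Given $\bW$, let $\{(x_{r,i},\mathbf y_{r,i})\}_i$, for $r=1,\dots,s$, be independent Poisson processes on $[0,1]\times\mathcal S$ with intensities $dM_{r,\tau}\otimes\mu$. Then, jointly in $r$,
\[
\sum_{t\le n,\ t\equiv r}\boldsymbol\delta_{(t/n,\;Y_t/b_n)}\ \jto\ \mathcal P_r:=\sum_i\sum_{h\in\Z}\boldsymbol\delta_{(x_{r,i},\;y_{r,i,h})}.
\]
\end{thm}

Corollary \ref{cor:max} gives the law of the maximum and the seasonal structure of the clusters.

\begin{cor}\label{cor:max}
Under the assumptions of Theorem \ref{thm:ext}, for every $y>0$,
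\[
\PP\Big(\max_{t\le n}|Y_t|\le yb_n\Big)\to\E\exp\Big\{-\vartheta\,y^{-\tau}\sum_{r=1}^sM_{r,\tau}(1)\Big\},
\qquad\vartheta=\E\,\frac{\max_h|\Theta_h|^\tau}{\sum_h|\Theta_h|^\tau}\in(0,1).
\]
In the limit, a cluster that exceeds $y$ in modulus does so $1/\vartheta$ times on average. For any $h_n=o(n)$, with probability tending to one, all $t,t'\le n$ with $|t-t'|\le h_n$ and $\min(|Y_t|,|Y_{t'}|)>yb_n$ satisfy $t\equiv t'$.
\end{cor}

\begin{remark}
Thus $\vartheta$ is the extremal index. Its formula has the form found by Dieker and Yakir (2014) for Pickands' constant. For intraday data, the last assertion says that extreme returns recur at the same time of day, and not in the adjacent intervals.
\end{remark}

\begin{example}
If $Z_0$ is Gaussian and $\gamma=0$, then $Z^*_{-k}\sim\mathcal N(\tau\theta c_k^*,1)$ for $k\ge1$. When $\theta<0$ and $\alpha=\beta=1$, the shocks that precede an extreme return therefore have a negative mean, of order $k^{-1/2}$ at the lags $k\equiv1$.
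\end{example}

\section{Cumulative Returns}\label{sec:price}

We now turn to the price path. Put
\[
S_{n,r}(x)=\sum_{t\le nx,\ t\equiv r}Y_t,\qquad \widetilde S_{n,r}(x)=\sum_{t\le nx,\ t\equiv r}Y_t^2 .
\]
For $a>0$, the following theorem covers every value of $\tau$.

\begin{thm}\label{thm:price}
Assume {\rm(A1)--(A3)}. The following limits hold jointly in $r$.
\begin{enumerate}[\rm\bf i)]
\item Let $\tau>2$, or let $\tau=2$ and $a>0$. Then, in $D[0,1]$,
\[
\big(S_{n,r}/D_n(2)^{1/2},\ \widetilde S_{n,r}/D_n(2)\big)\jto\big(B_r\circ M_{r,2},\ M_{r,2}\big),
\]
where $B_1,\dots,B_s$ are independent standard Brownian motions, independent of $\bW$.
\item Let $\tau<2$ and $a>0$. Then, in the sense of finite-dimensional distributions,
\[
\big(S_{n,r}/b_n,\ \widetilde S_{n,r}/b_n^2\big)\jto\big(L_r\circ M_{r,\tau},\ \widetilde L_r\circ M_{r,\tau}\big),
\]
where the $(L_r,\widetilde L_r)$ are i.i.d.\ bivariate L\'evy processes, independent of $\bW$. The process $L_r$ is strictly $\tau$-stable with nonzero L\'evy measure, and $\widetilde L_r$ is a nonzero $\tau/2$-stable subordinator.
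\end{enumerate}
\end{thm}

\begin{remark}
Both cases occur for every $a>0$, since $\tau$ is inversely proportional to $\sigma_g$. For $\alpha=\beta=1$, the limit has jumps exactly when $\sigma_g^2(1-e^{-a})>2\pi a$. In case i), the Brownian motions are independent of the volatility even if $\theta\ne0$.
\end{remark}

Finally, we remove the seasonal adjustment. Let $R_n$ be the first index $r$ at which $\ell_r$ is largest.

\begin{cor}\label{cor:raw}
Assume {\rm(A1)--(A3)} with $a>0$. Then $R_n$ is asymptotically uniform on $\{1,\dots,s\}$, and
\[
\frac{\sum_{t\le n,\ t\equiv R_n}X_t^2}{\sum_{t\le n}X_t^2}\to1\ \text{ in probability},\qquad
\sum_{t\le n}\boldsymbol\delta_{(t/n,\;X_t/(\ell_{R_n}b_n))}\Rightarrow\mathcal P_1 .
\]
Moreover, in the sense of finite-dimensional distributions,
\[
\frac{\sum_{t\le nx}X_t}{\big(\sum_{t\le n}X_t^2\big)^{1/2}}\Rightarrow
\begin{cases}
B_1(M_{1,2}(x))\big/M_{1,2}(1)^{1/2},&\tau\ge2,\\[3pt]
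L_1(M_{1,\tau}(x))\big/\widetilde L_1(M_{1,\tau}(1))^{1/2},&\tau<2 .
\end{cases}
\]
\end{cor}

\section{An Application}\label{sec:app}

We evaluate the constants for the SFIEGARCH model that Lopes and Prass (2013) fit to hourly S\&P500 returns. It has $s=7$, $n=4232$, $d=0.4532$, $\theta=-0.0820$ and $\gamma=0.2127$. With Gaussian innovations, $\sigma_g^2\approx0.0232$. The fitted polynomials give $|f(e^{2\pi\im j/7})|^2\approx74.5,\ 24.2,\ 0.34,\ 0.27$ for $j=0,1,2,3$. Taking $a=(1-2d)\ln n$, we obtain
\[
a\approx0.78,\qquad\kappa^2\approx0.033,\qquad\tau\approx9.4 .
\]
The fit thus lies on the continuous side of the transition. The nonzero seasonal frequencies contribute about $40\%$ of $\kappa^2$.

These figures only locate the fit in the phase diagram. We prove no rates, and the large parameter is $\ln n$. For instance, the approximation $\kappa^2e^{-a}/\delta_n$ to the variance of $\ln\ell_r$ equals only $0.16$ here. This corresponds to a visible seasonal pattern, far from the dominance of a single season.

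\section{Conclusions}\label{sec:concl}

Under (A1) and (A2), we have obtained the limits of the extremes and of the cumulative returns of an SFIEGARCH process when $(1-2d_n)\ln n$ has a finite positive limit. In this regime, a stationary model with light-tailed shocks produces a multifractal volatility, a persistent seasonal pattern, clustered power-law extremes and, when $\tau<2$, price jumps. One explicit number, $\tau$, is both the tail index of the extremes and the parameter that decides whether the price is continuous.

For $a=0$, both inequalities in \eqref{eq:two} become equalities. We have not treated the extremes in that case, nor the cumulative return when $\tau\le2$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Bacry, E., Delour, J. and Muzy, J.F. (2001). Multifractal random walk. \emph{Phys. Rev. E} 64, 026103.
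\item von Bahr, B. and Esseen, C.G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\item Biggins, J.D. (1992). Uniform convergence of martingales in the branching random walk. \emph{Ann. Probab.} 20, 137--151.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Bollerslev, T. and Mikkelsen, H.O. (1996). Modeling and pricing long memory in stock market volatility. \emph{J. Econometrics} 73, 151--184.
\item Bordignon, S., Caporin, M. and Lisi, F. (2009). Periodic long-memory GARCH models. \emph{Econometric Rev.} 28, 60--82.
\item Bovier, A. and Hartung, L. (2015). Variable speed branching Brownian motion 1. Extremal processes in the weak correlation regime. \emph{ALEA} 12, 261--291.
\item Breidt, F.J. and Davis, R.A. (1998). Extremes of stochastic volatility models. \emph{Ann. Appl. Probab.} 8, 664--675.
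\item Davis, R.A. and Hsing, T. (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. \emph{Ann. Probab.} 23, 879--917.
\item Dieker, A.B. and Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. \emph{Bernoulli} 20, 1600--1619.
\item Fels, M. and Hartung, L. (2020). Extremes of the 2d scale-inhomogeneous discrete Gaussian free field: extremal process in the weakly correlated regime. arXiv:2002.00925.
\item Forde, M., Fukasawa, M., Gerhold, S. and Smith, B. (2022). The Riemann--Liouville field and its GMC as $H\to0$, and skew flattening for the rough Bergomi model. \emph{Statist. Probab. Lett.} 181, 109265.
\item Hager, P. and Neuman, E. (2020). The multiplicative chaos of $H=0$ fractional Brownian fields. arXiv:2008.01385.
\item Jacod, J. and Shiryaev, A.N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
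\item Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. \emph{Ann. Probab.} 14, 902--915.
\item Junnila, J. (2020). On the multiplicative chaos of non-Gaussian log-correlated fields. \emph{Int. Math. Res. Not.} 2020, 6169--6196.
\item Kahane, J.P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9, 105--150.
\item Lopes, S.R.C. and Prass, T.S. (2013). Seasonal FIEGARCH processes. \emph{Comput. Statist. Data Anal.} 68, 262--295. arXiv:1904.10114.
\item Madaule, T., Rhodes, R. and Vargas, V. (2016). Glassy phase and freezing of log-correlated Gaussian potentials. \emph{Ann. Appl. Probab.} 26, 643--690.
\item McLeish, D.L. (1975). A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3, 829--839.
\item Mikosch, T. and Rezapour, M. (2013). Stochastic volatility models with possible extremal clustering. \emph{Bernoulli} 19, 1688--1713.
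\item Muzy, J.F., Bacry, E. and Kozhemyak, A. (2006). Extreme values and fat tails of multifractal fluctuations. \emph{Phys. Rev. E} 73, 066114.
\item Nelson, D.B. (1991). Conditional heteroskedasticity in asset returns: a new approach. \emph{Econometrica} 59, 347--370.
\item Neuman, E. and Rosenbaum, M. (2018). Fractional Brownian motion with zero Hurst parameter: a rough volatility viewpoint. \emph{Electron. Commun. Probab.} 23, no.~61.
\item Saichev, A. and Sornette, D. (2006). Generic multifractality in exponentials of long memory processes. \emph{Phys. Rev. E} 74, 011111.
\item Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli} 6, 191--213.
\item Surgailis, D. and Viano, M.C. (2002). Long memory properties and covariance structure of the EGARCH model. \emph{ESAIM Probab. Stat.} 6, 311--329.
\end{list}}

\appendix
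\section*{Appendix A: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The proofs follow the order of the statements. Whenever we let $n\to\infty$ and then $\eps\to0$, we are using the approximation theorem for convergence in law (Billingsley, 1999, Theorem 3.2).

\subsubsection*{Proof of Lemma \ref{lem:basic}:}

\textbf{i)} Let $p_i=\Gamma(i+d)/(\Gamma(d)\,i!)$. Then $0<p_i\le1$, and Stirling's formula gives $p_i=i^{d-1}(1+O(1/i))/\Gamma(d)$, uniformly in $d$. We have
\[
2c_k=\sum_{0\le j<k,\ j\equiv k-1}f_j\,p_{(k-1-j)/s},\qquad|f_j|\le Ce^{-cj}.
\]
The terms with $j>k/2$ are exponentially small. For the others,
\[
p_{(k-1-j)/s}=(k/s)^{d-1}\big(1+O((j+1)/k)\big)/\Gamma(d).
\]
Summing gives the expansion. The two bounds follow because $F$ has period $s$.

\textbf{ii)} By i),
\[
c_kc_{k+h}=\frac{s^{2-2d}}{4\Gamma(d)^2}F_{k-1}F_{k+h-1}k^{-1-\delta_n}+O(k^{-2}).
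\]
By Abel summation, replacing the periodic factor by its mean changes the sum by $O(1)$. So does replacing $\sum_{k<l}k^{-1-\delta_n}$ by the corresponding integral. This proves the formula. If $\rho(h)=1$, then $F_{r+h}=F_r$ for all $r$. For $z=e^{2\pi\im/s}$ this gives $f(z)=z^hf(z)$, so $h\equiv0$ by (A2).

\textbf{iii)} Part ii) gives $V_n/\ln n\to2/\tau^2$. Put $a_n=\delta_n\ln n$, $x=\ln l/\ln n$ and $A(x)=(1-e^{-a_nx})/(1-e^{-a_n})$. Then $\tau_n^2V_l/2=A(x)\ln n+O(1)$. On $[0,1]$ we have $-A''\ge a_n^2/(e^{a_n}-1)$. Hence $A(x)\ge x+a_0x(1-x)$ for a suitable $a_0$, which gives \eqref{eq:concave}.

\textbf{iv)} On bounded sets, $\psi(x)=\sigma_g^2x^2/2+O(|x|^3)$. Thus, for square-summable sequences with $\sum_j|x_j|^3\le C$,
\begin{equation}\label{eq:mgf}
\ln\E\exp\Big\{\sum_jx_j\xi_j\Big\}=\frac{\sigma_g^2}2\sum_jx_j^2+O(1).
\end{equation}
In particular, $K_l(u)=u^2V_l/2+O(1)$, which gives the expansion of $\ln b_n$. For $t\equiv r$ we can write
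\[
U_t=\sum_{j<t}c_{t,j}\xi_j,\qquad c_{t,j}=c_{t-j}-c_{r-j}\I\{j\le-n\}.
\]
By i),
\begin{equation}\label{eq:ctj}
|c_{t,j}|\le C(t-j)^{-1/2}\quad(j<t),\qquad|c_{t,j}|\le Cn|j|^{-3/2}\quad(j\le-n).
\end{equation}
Hence $\var(U_t^l)=V_n-V_l+O(1)$, and \eqref{eq:moment} follows from \eqref{eq:mgf}.

\textbf{v)} Each coordinate of $\bW_n$ is a linear form in the $\xi_j$ whose largest coefficient tends to zero. By Lindeberg's theorem it suffices to check the covariances. Those among the $W_{n,r}$ converge by periodicity, and those among the $\Lambda_{n,r}$ converge by ii). The mixed ones are $O(\delta_n^{1/2})$. \qed

\subsubsection*{Proof of Lemma \ref{lem:llt}:}

The mean is $\sum c_k\psi'(uc_k)$ and the variance is $\sum c_k^2\psi''(uc_k)$. Since $\sum|c_k|^3\le C$, these have the stated form, and Lyapunov's theorem gives the normal limit.

The $\xi_k'$ have variances bounded below and third absolute moments bounded above. So $|\E e^{\im yc_k\xi'_k}|\le e^{-cy^2c_k^2}$ whenever $|yc_k|$ is below a fixed constant. For $|y|\le A$, this applies to all $k$ beyond an index that depends only on $A$. Therefore
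\[
|\E e^{\im yT}|\le C_Ae^{-cy^2v},\qquad|y|\le A .
\]
Esseen's inequality, $\sup_x\PP(x\le T\le x+1)\le C\int_{-1}^1|\E e^{\im yT}|dy$, now gives \eqref{eq:conc}.

Let $\phi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, the substitution $y\mapsto y/\sqrt v$ and dominated convergence give $\sqrt{2\pi v}\,\E\phi(T-x_n)\to\int\phi$. Apply this to the functions $e^{\im yx}\phi_0(x)$, where $\phi_0$ is a strictly positive function of the same kind. L\'evy's continuity theorem then gives the vague convergence. \qed

\subsubsection*{Proof of Lemma \ref{lem:tail}:}

Let $\PP_t$ have density $|Y_t|^{\tau_n}/\E|Y_t|^{\tau_n}$. Under $\PP_t$ the $Z_j$ remain independent. The law of $Z_j$ is tilted by $e^{\tau_nc_{t,j}g(z)}$ for $j<t$ and by $|z|^{\tau_n}$ for $j=t$, and is unchanged for $j>t$. By the definition of $b_n$, for bounded $\Psi$,
\begin{equation}\label{eq:tilt}
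\E\big(|Y_t/b_n|^{\tau_n}\Psi\,\big|\,\F_{t-l}\big)=\frac sn\,\cE_t^l(\tau_n)\;\tau_n\sqrt{2\pi V_n}\;\E_t(\Psi\,|\,\F_{t-l}).
\end{equation}
Take $\Psi=|Y_t/b_n|^{-\tau_n}\I\{|Y_t|>yb_n\}$. Condition also on $Z_t$, apply \eqref{eq:conc} to $U_t-U_t^l$, and sum over unit intervals. This gives $\E_t(\Psi|\F_{t-l})\le Cy^{-\tau_n}(1+V_l)^{-1/2}$. Since $V_n\le V_l+C(1+\ln(n/l))$, the first claim follows.

For the second, take $l=n$ and use \eqref{eq:moment}. Note also that $\PP(|Y_t|>yb_n)\ge\PP(|Z_0|>1)\,\PP(e^{U_t}>yb_n)$, and that $\PP(|Z_0|>1)>0$. \qed

\subsubsection*{Proof of Lemma \ref{lem:mart}:}

The variable $w_i^k-w_i^{k'}$ is $\mathcal G_{i-k}$-measurable and has conditional mean zero given $\mathcal G_{i-k'}$. Its norm is at most $2\|w_i^k\|_\eta$. Each residue class of $i$ modulo $k'$ therefore gives a martingale with at most $2N/k$ increments.

For real martingale differences and $1\le\eta\le2$, von Bahr and Esseen (1965) proved that $\E|\sum d_i|^\eta\le2\sum\E|d_i|^\eta$. Apply this to the real and imaginary parts, and add the bounds for the $k'\le2k$ classes. Doob's inequality gives the maximal version. \qed

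\subsubsection*{Proof of Proposition \ref{prop:chaos}:}

\textbf{i)} By Lemma \ref{lem:basic} i), $V_n-V_l\to\kappa^2e^{-a}\ln(1/\eps)$ and $K_n(u_n)-K_l(u_n)\to\frac12u^2\kappa^2e^{-a}\ln(1/\eps)$. If $t\equiv r$, $t/n\to x$ and $j/n\to y<x$ with $y\neq-1$, the same expansion gives
\[
\sqrt n\,c_{t,j}=\frac{\sqrt s\,e^{-a/2}}{2\sqrt\pi}F_{r-j-1}\big[(x-y)^{-1/2}-|y|^{-1/2}\I\{y\le-1\}\big]+o(1).
\]
With the domination \eqref{eq:ctj}, Lindeberg's theorem yields $U_t^l\jto G_r^\eps(x)$.

For $t\equiv t'$ we have $\E(U_t^l-U_{t'}^l)^2\le C_\eps|t-t'|/n$, and the exponential moments of $U_t^l$ are bounded. So the sum can be approximated in $L^1$, uniformly in large $n$, by a Riemann sum on a fixed grid. The same holds for $M_{r,u}^\eps(x)$. This proves finite-dimensional convergence. The processes are nondecreasing and the limit is continuous, so the convergence holds in $D[0,1]$.

\textbf{ii)} We first record a consequence of Lemma \ref{lem:mart}. Suppose that $w_t^l=\E(w_t|\F_{t-l})$ satisfies
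\begin{equation}\label{eq:hyp}
|w_t^l|\le\frac Cn\,\cE_t^l(u),\qquad\text{where}\qquad\frac{u^2}2(V_n-V_l)\le\varrho\ln\frac nl+C
\end{equation}
for a fixed $\varrho<1$. Choose $\eta\in(1,2]$ with $1/\eta>\varrho$. By \eqref{eq:moment}, for $l\le l'\le2l$,
\begin{equation}\label{eq:step}
\E\max_{n'\le n}\Big|\sum_{t\le n'}(w_t^l-w_t^{l'})\Big|\le C(l/n)^{(\eta-1)(1/\eta-\varrho)}=C(l/n)^c .
\end{equation}
Apply this with $w_t=(s/n)\cE_t^1(u)\I\{t\equiv r\}$, $\varrho=u^2\kappa^2e^{-a}/2$, $l\sim\eps n$ and $l'\sim\eps'n$, where $\eps\le\eps'\le2\eps<1$. Part i) and Fatou's lemma give $\E\sup_x|M^\eps_{r,u}-M^{\eps'}_{r,u}|\le C\eps^c$. Summing over dyadic scales proves convergence to a continuous nondecreasing limit.

The increment of $M_{r,u}$ over a nonempty open interval has positive mean, because $\var(G_r^\eps(x))\ge\kappa^2e^{-a}\ln(1/\eps)$. Expand $dW_r$ in an orthonormal basis of bounded, compactly supported functions. Finitely many coefficients contribute to $G_r^\eps(x)$ an amount that is bounded uniformly in $x$ and $\eps$. Positivity of the increment is thus a tail event, and it has probability one. Taking all intervals with rational endpoints completes the proof. \qed

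\subsubsection*{Proof of Theorem \ref{thm:chaos}:}

\emph{The case $u<\tau$.} Under the tilt by $e^{uT_n}$ we have $T_n/V_n\to u$ in probability, whereas $\ln b_n/V_n\to\tau$. Hence $D_n(u)\sim(n/s)e^{K_n(u)}$.

Take $w_t=(s/n)\cE_t^1(u)\I\{t\equiv r\}$. By \eqref{eq:concave}, condition \eqref{eq:hyp} holds for all $l\le n$, with any $\varrho\in(u^2/\tau^2,1)$. Sum \eqref{eq:step} over $l=1,2,4,\dots$, with a last step to $\lfloor\eps n\rfloor$. This shows that replacing $w_t=w_t^1$ by $w_t^{\lfloor\eps n\rfloor}$ changes the partial sums by at most $C\eps^c$ in expected supremum norm. The first limit now follows from Proposition \ref{prop:chaos}.

\emph{The case $u=\tau$, $a>0$.} Put $u_n=\min(u,\tau_n)$ and $\phi_n(x)=e^{(u-u_n)x}\I\{x\le0\}$. Let $T^{(l)}$ be the sum of Lemma \ref{lem:llt} over $1\le k<l$, with tilt $u_n$, and let $j_l(y)=\E\phi_n(T^{(l)}+y-\ln b_n)$. Take $w_t=e^{uU_t}\I\{U_t\le\ln b_n\}/D_n(u)$ for $t\equiv r$, and $w_t=0$ otherwise. Then, for $t\equiv r$,
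\[
D_n(u)=\frac ns\,b_n^{u-u_n}e^{K_n(u_n)}j_n(0),\qquad w_t^l=\frac sn\,\cE_t^l(u_n)\,\frac{j_l(U_t^l)}{j_n(0)} .
\]
We claim that
\begin{equation}\label{eq:j}
\sup_yj_l(y)\le Cj_n(0)\ \text{ if }l\ge\sqrt n,\qquad j_l(y)\sim j_n(0)\ \text{ if }l\asymp n\text{ and }y=O(1).
\end{equation}
By passing to subsequences, we may assume that $(u-\tau_n)\sqrt{V_n}\to z\in[-\infty,\infty]$.

Suppose that $z<\infty$. For $l\asymp n$ and bounded $y$, the central limit theorem gives $j_l(y)\to\E(e^{z^+\mathcal N}\I\{\mathcal N\le z^-\})>0$. Here $\mathcal N$ is standard normal and $z^\pm=\max(\pm z,0)$. Since $j_l\le1$, the claim follows.

Suppose that $z=\infty$. Then $u_n=\tau_n$, and $\phi_n$ decays on the scale $1/(u-u_n)$, which tends to infinity and is $o(\sqrt{V_n})$. Summing \eqref{eq:conc} over unit intervals gives $j_l\le C/((u-u_n)\sqrt{V_n})$ for $l\ge\sqrt n$. Summing the local limit theorem in the same way gives $j_l(y)\sim1/((u-u_n)\sqrt{2\pi V_n})$ for $l\asymp n$ and bounded $y$. This proves \eqref{eq:j}.

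In both cases $j_n(0)=n^{o(1)}$, which gives the stated order of $D_n(u)$. By Lemma \ref{lem:basic} iv), in both cases we also have
\[
\eps_n:=\frac{b_n^u}{D_n(u)}\le\frac{C\,e^{-(\tau_n-u_n)^2V_n/2}}{V_n^{u_n/(2\tau_n)}\,j_n(0)}\to0 .
\]
By Lemma \ref{lem:tail}, the terms with $U_t>\ln b_n$ contribute $O_P(b_n^u)$ to $\sum_t e^{uU_t}$. It therefore suffices to study $\sum_tw_t$.

For $l\ge\sqrt n$, relations \eqref{eq:j} and \eqref{eq:concave} give \eqref{eq:hyp} with $u_n$ in place of $u$ and $\varrho=1-a_0/2$. For $l=\lfloor\eps n\rfloor$, relations \eqref{eq:j} and \eqref{eq:moment} give $\sum_{t\equiv r}\E|w_t^l-(s/n)\cE_t^l(u_n)|\to0$. The argument of the first case thus applies, once we show that the dyadic steps with $l<\sqrt n$ are negligible.

Let $\eta=1+a_0/4$, and let $\eps_1>0$ be small. For $v\le u$ we have $w_t\le\eps_ne^{v(U_t-\ln b_n)}$. Use this with the two values $v=(\tau_n\pm\eps_1)/\eta$, which are below $u$ for large $n$. With $x=U_t^l-\ln b_n$, we obtain
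\[
(w_t^l)^\eta\le C\eps_n^\eta\,e^{\tau_nx-\eps_1|x|}\,e^{(\tau_n+\eps_1)^2V_l/(2\eta)} .
\]
Tilt by $e^{\tau_nU_t^l}$ and apply \eqref{eq:conc} to the lags in $[l,n)$. Since $V_n-V_l\ge cV_n$, this gives $\E e^{\tau_nx-\eps_1|x|}\le Cn^{-1}e^{-\tau_n^2V_l/2}$. By Lemma \ref{lem:mart}, the $\eta$-th power of the left side of \eqref{eq:step} is at most
\[
C\eps_n^\eta\,l^{\eta-1}\exp\Big\{-\frac{\tau_n^2V_l}2\Big(1-\frac{(1+\eps_1/\tau_n)^2}\eta\Big)\Big\}.
\]
For $l<\sqrt n$, \eqref{eq:concave} gives $\tau_n^2V_l/2\ge(1+a_0/2)\ln l-C$. Because $\eta<1+a_0/2$, the last display is at most $C\eps_n^\eta l^{-c}$ when $\eps_1$ is small. These steps therefore contribute $O(\eps_n)$ in total, and the first limit follows.

\emph{The second limit.} Put $p_t=e^{uU_t}/D_n(u)$. The first limit is continuous, so $\max_tp_t\to0$ in probability. The martingale $\sum_{t\equiv r}p_t(|Z_t|^u-\E|Z_0|^u)$ has predictable variation at most $C\max_tp_t\sum_tp_t$, which tends to zero in probability. By Lenglart's inequality, the martingale tends to zero uniformly in probability. \qed

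\subsubsection*{Proof of Lemma \ref{lem:cluster}:}

We have $X_{t+sh}/\sigma_t=Z_{t+sh}\exp\{\sum_j(c_{sh-j}-c_{-j})\xi_{t+j}\}$. For each $j$, the coefficient converges, and the $\PP_t$-law of $Z_{t+j}$ converges to the law of $Z_j^*$. The coefficients are $O_h(|j|^{-3/2})$, and $\E_t|\xi_{t+j}|\le C$. This proves the finite-dimensional convergence.

Fix $l\le m$ and a multiple $j$ of $s$ with $l\le|j|<2l$. Put $B=\sum_{k<l}c_k\xi_{t-k}$. Then
\[
\E_t\big(|X_{t+j}/\sigma_t|^{\tau_n}e^{\tau_nB}\big)
=\frac{\E\big(|Z_tZ_{t+j}|^{\tau_n}\exp\{\tau_n\sum_{k\in\Z}x_k\xi_{t-k}\}\big)}{\E\big(|Z_t|^{\tau_n}e^{\tau_nU_t}\big)},
\]
where $x_k=c_{t,t-k}+c_{k+j}-c_k+c_k\I\{k<l\}$. The powers of $|Z_t|$ and $|Z_{t+j}|$ affect at most two factors of each product, by bounded amounts. In view of \eqref{eq:mgf}, we need only compute $\sigma_g^2\sum_k(x_k^2-c_{t,t-k}^2)$.

For $k\ge4l$ the summand is $O(lk^{-2})$, so these terms contribute $O(1)$. For $k<4l$ we have $c_{t,t-k}=c_k$ and $x_k=c_{k+j}+c_k\I\{k<l\}$. These terms contribute
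\[
V_{4l+j}+V_l+2\sigma_g^2\sum_{k<l}c_kc_{k+j}-V_{4l}=V_l+O(1).
\]
Let $\Sigma$ be the sum in \eqref{eq:cluster}. We have shown that $\E_t(\Sigma e^{\tau_nB})\le Cl\,e^{\tau_n^2V_l/2}$. Also, $\E_te^{-yB}\le Ce^{(y^2/2-y\tau_n)V_l}$ for bounded $y$. By H\"older's inequality,
\[
\E_t\Sigma^{\eps_0}\le\big[\E_t(\Sigma e^{\tau_nB})\big]^{\eps_0}\big[\E_te^{-\tau_nB\eps_0/(1-\eps_0)}\big]^{1-\eps_0}
\le C\exp\Big\{\eps_0\Big(\ln l-\frac{1-2\eps_0}{1-\eps_0}\,\frac{\tau_n^2V_l}2\Big)\Big\}.
\]
Uniformly in $l\le m$, we have $V_l=(\kappa^2+o(1))\ln l+O(1)$. Since $\tau^2\kappa^2>2$, a small $\eps_0$ gives \eqref{eq:cluster}. Fatou's lemma transfers the bound to $\Theta$, and summing over dyadic $l$ proves the last assertion. \qed

\subsubsection*{Proof of Lemma \ref{lem:comp}:}

Let $\varphi$ vanish on $[-y_0,y_0]$. Write $w_i=H_{i,r}(\varphi)$ and $w_i^k=\E(w_i|\F_{(i-k)m})$. We must find the limit of $\sum_{i\le Nx}w_i^1$. Fix $\eps\in(0,1)$, and put $k^*=\lfloor\eps N\rfloor$.

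\emph{Step 1: passing from $w_i^1$ to $w_i^{k^*}$.} For $k\le k^*$, put $l=km$, $\varrho=a_0\ln l/\ln n$ and $\eta=1+\varrho/2$. We have $|w_i|\le2\sum_{t\in I_i}\I\{|Y_t|>y_0b_n\}$. As $t$ runs over $I_i$, the lag $l'=t-(i-k)m$ runs over $(l-m,l]$. Lemma \ref{lem:tail} and \eqref{eq:moment} give
\[
\|w_i^k\|_\eta\le\frac Cn\sum_{l-m<l'\le l}\Big(1+\ln\frac n{l'}\Big)^{1/2}e^{(\eta-1)\tau_n^2(V_n-V_{l'})/2}.
\]
Replacing $l'$ by $l$ costs a factor of at most $C(1+\ln(l/l'))^{1/2}(l/l')^{C(\eta-1)}$. This is bounded if $k\ge2$. If $k=1$, then $\eta\to1$, and its average over $l'$ is bounded. Hence, by \eqref{eq:concave},
\[
\|w_i^k\|_\eta\le\frac CN\Big(1+\ln\frac nl\Big)^{1/2}\Big(\frac nl\Big)^{(\eta-1)(1-\varrho)}.
\]
Since $(\eta-1)(1/\eta-1+\varrho)\ge\varrho^2/4$, Lemma \ref{lem:mart} shows that, for $k\le k'\le2k$,
\[
\E\Big|\sum_{i\le Nx}(w_i^k-w_i^{k'})\Big|\le C\Big(1+\ln\frac nl\Big)^{1/2}\Big(\frac ln\Big)^{\varrho^2/4}.
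\]
Sum this over dyadic $k$, with a last step to $k^*$. There are $O(\ln n)$ steps with $m\le l\le\sqrt n$. For each of them, $(l/n)^{\varrho^2/4}\le e^{-c(\ln m)^2/\ln n}\le e^{-c\sqrt{\ln n}}$. For the remaining steps, $\varrho\ge a_0/2$. Therefore
\begin{equation}\label{eq:tele}
\limsup_n\E\Big|\sum_{i\le Nx}(w_i^1-w_i^{k^*})\Big|\le C\eps^c .
\end{equation}

\emph{Step 2: change of measure.} Write $\|\mathbf y\|=(\sum_h|y_h|^{\tau_n})^{1/\tau_n}$ and $\Psi(\mathbf y)=H_\varphi(\mathbf y)\|\mathbf y\|^{-\tau_n}$. The function $\Psi$ vanishes for $\|\mathbf y\|\le y_0$, so it is bounded. If $\|\mathbf y\|\le A$, the number of coordinates larger than $y_0/3$ in modulus is bounded in terms of $A$. Also, $\varphi$ is uniformly continuous on bounded sets. Treating $\|\mathbf y\|\le A$ and $\|\mathbf y\|>A$ separately, we obtain
\begin{equation}\label{eq:equi}
\big|\Psi\big((y_he^{z_h})_h\big)-\Psi(\mathbf y)\big|\le o(1)\,\|\mathbf y\|^{-\tau/2}\,\I\{\|\mathbf y\|\ge y_0/3\}\qquad\text{as }\sup_h|z_h|\to0,
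\end{equation}
uniformly in $\mathbf y$ and in large $n$.

Let $\mathbf Y$ be the sequence $(Y_t/b_n)_{t\in I_i,\,t\equiv r}$, extended by zeros. Then
\[
w_i=\sum_{t\in I_i,\ t\equiv r}|Y_t/b_n|^{\tau_n}\Psi(\mathbf Y).
\]
Put $l_t=t-(i-k^*)m$, so that $l_t\sim\eps n$. By \eqref{eq:tilt},
\begin{equation}\label{eq:Jt}
w_i^{k^*}=\frac sn\sum_{t\in I_i,\ t\equiv r}\cE_t^{l_t}(\tau_n)\,J_t,\qquad
J_t=\tau_n\sqrt{2\pi V_n}\;\E_t\big(\Psi(\mathbf Y)\,\big|\,\F_{t-l_t}\big).
\end{equation}

\emph{Step 3: evaluation of $J_t$.} We show that $\E_t|J_t|\le C$ for all $t$. We also show that $\E_t|J_t-\int H_\varphi d\mu|\to0$ along any sequence $t=t_n$ whose distance to the ends of its block tends to infinity. Decompose
\[
U_t=U_t^{l_t}+T+B,\qquad T=\sum_{m^4\le k<l_t}c_k\xi_{t-k},\qquad B=\sum_{k<m^4}c_k\xi_{t-k}.
\]
For $t+sh\in I_i$, define
\[
z_h=\sum_{k\ge m^4}(c_{k+sh}-c_k)\xi_{t-k},\qquad\Theta'_h=e^{-z_h}X_{t+sh}/\sigma_t ,
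\]
and set both equal to zero for other $h$. Up to a shift of the index, $\mathbf Y=(e^{U_t}\Theta_h'e^{z_h}/b_n)_h$. The pair $(B,\Theta')$ depends only on the $Z_j$ with $j>t-m^4$. Hence $\F_{t-l_t}$, $T$ and $(B,\Theta')$ are independent under $\PP_t$. Put
\[
Q'=\Theta'/\|\Theta'\|,\qquad x_n=\ln b_n-U_t^{l_t}-B-\ln\|\Theta'\|,\qquad v=V_{l_t}-V_{m^4}.
\]
Then $e^{U_t}\Theta'/b_n=e^{T-x_n}Q'$ and $v\sim V_n$.

We first remove the $z_h$. Lemma \ref{lem:basic} i) gives $\E_t\sup_h|z_h|\le Cm\sum_{k\ge m^4}k^{-3/2}\le C/m$. Thus $\sup_h|z_h|\le m^{-1/2}$ outside an event of probability $O(m^{-1/2})=o(V_n^{-1/2})$. On that exceptional event, use the boundedness of $\Psi$. Elsewhere, use \eqref{eq:equi} and then \eqref{eq:conc} for $T$. The result is
\[
\sqrt{V_n}\;\E_t\big|\Psi(\mathbf Y)-\Psi(e^{T-x_n}Q')\big|\to0 .
\]

Next we integrate out $T$. Under $\PP_t$ we have $U_t^{l_t}=O_P(1)$ and $B=\tau_nV_{m^4}+O_P(\sqrt{\ln m})$. By \eqref{eq:cluster} and the bound $\|\Theta'\|\ge|Z_t|$, we also have $\ln\|\Theta'\|=O_P(1)$. Since $V_n-V_{l_t}=O(1)$, it follows that $x_n=\tau_nv+o_P(\sqrt v)$.

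The functions $x\mapsto\Psi(e^x\mathbf q)$ with $\|\mathbf q\|=1$ are equicontinuous by \eqref{eq:equi}. They vanish for $x\le\ln y_0$ and are bounded by $2e^{-\tau_nx}$. By Arzel\`a--Ascoli and \eqref{eq:conc}, the local limit theorem of Lemma \ref{lem:llt} holds uniformly over this family. Therefore
\[
\tau_n\sqrt{2\pi V_n}\;\E_t\big(\Psi(e^{T-x_n}Q')\,\big|\,\F_{t-l_t},B,\Theta'\big)=\int_\R\tau_ne^{-\tau_nx}H_\varphi(e^xQ')\,dx+o_P(1).
\]
The left side and the integral are bounded by a constant, so the error tends to zero in $L^1(\PP_t)$. Since $Q'$ is independent of $\F_{t-l_t}$, the variable $J_t$ differs from the $\PP_t$-expectation of the integral by $o(1)$ in $L^1(\PP_t)$. In particular, $\E_t|J_t|\le C$.

If the distance from $t$ to the ends of its block tends to infinity, Lemma \ref{lem:cluster} gives $(\Theta',\|\Theta'\|)\Rightarrow(\Theta,\|\Theta\|_\tau)$ in $\mathcal S\times\R$. So $Q'\Rightarrow Q$, and the expectation of the integral tends to $\int H_\varphi d\mu$.

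\emph{Step 4: conclusion.} On $\F_{t-l_t}$, the density of $\PP_t$ is proportional to $\cE_t^{l_t}(\tau_n)$, whose mean is bounded. By Step 3, replacing every $J_t$ in \eqref{eq:Jt} by $\int H_\varphi d\mu$ changes $\sum_{i\le Nx}w_i^{k^*}$ by $o(1)$ in $L^1$. So does replacing $l_t$ by $k^*m$, because $|l_t-k^*m|\le m=o(n)$. Proposition \ref{prop:chaos} i) now gives
\[
\sum_{i\le Nx}w_i^{k^*}\jto M^\eps_{r,\tau}(x)\int H_\varphi d\mu.
\]
Let $\eps\to0$, using \eqref{eq:tele}, \eqref{eq:two} and Proposition \ref{prop:chaos} ii). \qed

\subsubsection*{Proof of Lemma \ref{lem:cond}:}

Fix $A>0$. Put $(\zeta_i',\Delta_i')=(\zeta_i,\Delta_i)$ if $\sum_{j\le i}|\Delta_j|\le A$ and $|\Delta_i|\le1/2$, and $(\zeta_i',\Delta_i')=(1,0)$ otherwise. This choice is $\F_{(i-1)m}$-measurable. The product $P_n=\prod_i\zeta_i'/(1-\Delta_i')$ is bounded by $e^{2A}$.

Consider $e^{\im\langle h,\bW_n\rangle}$, where $h$ has finitely many nonzero coordinates. It is a product of independent factors $e_0e_1\cdots e_{N+1}$ of modulus one. Here $e_0$ is $\F_0$-measurable, $e_i$ depends on the block $I_i$, and $e_{N+1}$ depends on the remaining times. For $1\le i\le N$, we have $|e_i-\E e_i|\le Cn^{-1/2}\sum_{t\in I_i}(1+|\xi_t|)$ and
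\[
\E\Big(\frac{\zeta_i'e_i}{1-\Delta_i'}\,\Big|\,\F_{(i-1)m}\Big)-\E e_i=\frac{\E\big((\zeta_i'-1)(e_i-\E e_i)\,\big|\,\F_{(i-1)m}\big)}{1-\Delta_i'} .
\]
Conditioning successively and using c), we get $\E[(P_n-1)e^{\im\langle h,\bW_n\rangle}]\to0$. So every subsequential limit $(\bW,P)$ of $(\bW_n,P_n)$ satisfies $\E(P|\bW)=1$.

By a) and b), $\Pi_n:=\prod_i(1-\Delta_i)\jto e^{-\Delta}$. Since $|1-\Delta_i|\le1$, we have $|P_n\Pi_n|\le1$. It follows that $\E[\Phi(\bW_n)P_n\Pi_n]\to\E[\Phi(\bW)e^{-\Delta}]$. Finally, $P_n\Pi_n=\prod_i\zeta_i$ unless some pair was modified. By a), the upper limit of the probability of a modification tends to zero as $A\to\infty$. \qed

\subsubsection*{Proof of Theorem \ref{thm:ext}:}

Let $\varphi_r(x,y)$ be step functions of $x$ that are admissible in $y$, all vanishing for $|y|\le y_0$. We prove that, for bounded continuous $\Phi$,
\begin{multline}\label{eq:laplace}
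\E\Big[\Phi(\bW_n)\exp\Big\{-\sum_r\sum_{t\le n,\,t\equiv r}\varphi_r(t/n,Y_t/b_n)\Big\}\Big]\\
\to\E\Big[\Phi(\bW)\exp\Big\{-\sum_r\int_0^1\!\!\int H_{\varphi_r(x,\cdot)}\,d\mu\;dM_{r,\tau}(x)\Big\}\Big].
\end{multline}
For $\varphi_r\ge0$, the exponential on the right is the conditional Laplace functional of $(\mathcal P_r)_r$. Continuous test functions with compact support are uniform limits of such step functions. By Lemma \ref{lem:tail}, the expected number of points above $y_0$ is bounded. So \eqref{eq:laplace} implies the theorem.

Call $t$ an exceedance if $|Y_t|>y_0b_n$. With probability $1-O(m/n)$, there is no exceedance after time $Nm$ or in a block that meets a jump of the step functions. We may therefore replace the exponential on the left of \eqref{eq:laplace} by $\prod_i\zeta_i$, where
\[
\zeta_i=\prod_r(1-H_{i,r}),\qquad H_{i,r}=H_{i,r}\big(\varphi_r(i/N,\cdot)\big).
\]

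We next show that a block rarely contains exceedances from two seasons. Let $t<t'$ lie in one block, with $t'-t\equiv h$ and $0<h<s$. Lemma \ref{lem:basic} and \eqref{eq:ctj} give $\cov(U_t,U_{t+h})=\rho(h)V_n+O(1)$ and $\var(U_{t'}-U_{t+h})=O(\ln m)$. Hence $\var(U_t+U_{t'})=(2+2\rho(h)+o(1))V_n$. Recall that $\tau_n^2V_n=2\ln n$ and $b_n^{\tau_n}=n^{2+o(1)}$. By Markov's inequality and \eqref{eq:mgf}, the probability that both times are exceedances is at most
\[
Cb_n^{-\tau_n}\E|Y_tY_{t'}|^{\tau_n/2}\le n^{-2+(1+\rho(h))/2+o(1)} .
\]
There are at most $nm=n^{1+o(1)}$ such pairs, and $\rho(h)<1$. Consequently,
\[
\sum_i\E\Big|1-\zeta_i-\sum_rH_{i,r}\Big|\to0.
\]
Together with Lemma \ref{lem:comp}, this verifies condition b) of Lemma \ref{lem:cond}, with the limit that appears in \eqref{eq:laplace}.

For a), choose an admissible $\varphi_0\ge0$ with $\varphi_0(y)\ge1$ for $|y|\ge y_0$. Then $|1-\zeta_i|\le C\sum_rH_{i,r}(\varphi_0)$. The partial sums of the conditional means of the right side are nondecreasing. By Lemma \ref{lem:comp}, they converge to a continuous process. So they are bounded in probability, and their largest increment tends to zero in probability.

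For c), note that $\PP(\zeta_i\ne1)\le Cm/n$. By H\"older's inequality, the expression in c) is at most $Cn^{-1/2}N(m/n)^{3/4}m=n^{-1/4+o(1)}$. Lemma \ref{lem:cond} now gives \eqref{eq:laplace}. \qed

\subsubsection*{Proof of Corollary \ref{cor:max}:}

By the definition of $\mu$,
\[
\mu\big(\max_h|y_h|>y\big)=\vartheta y^{-\tau},\qquad\int\#\{h:|y_h|>y\}\,d\mu=y^{-\tau}.
\]
Almost surely, the limit has no point with modulus exactly $y$. The first two assertions follow. We have $0<\vartheta<1$ because $\|\Theta\|_\tau<\infty$ and every $\Theta_h$ is nonzero a.s.

Given $\bW$, the $\mathcal P_r$ are independent, and the $M_{r,\tau}$ are continuous. So two different $\mathcal P_r$ a.s.\ have no time coordinate in common. Each has finitely many points above $y$, and the last assertion follows from the joint convergence. \qed

\subsubsection*{Proof of Theorem \ref{thm:price}:}

\textbf{i)} Write $D_n=D_n(2)$ and $p_t=e^{2U_t}/D_n$. Given real step functions $h_r$, apply Lemma \ref{lem:cond} with $m=1$ and $\zeta_t=\exp\{\im h_r(t/n)Y_t/\sqrt{D_n}\}$ for $t\equiv r$. Then $\Delta_t=\frac12h_r(t/n)^2p_t+O(p_t^{3/2})$. Theorem \ref{thm:chaos} gives a) and b), with $\Delta=\frac12\sum_r\int h_r^2\,dM_{r,2}$. The expression in c) is at most
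\[
C(nD_n)^{-1/2}\sum_{t\le n}\E e^{U_t}\le C(n/D_n)^{1/2}e^{V_n/2}=n^{o(1)}e^{-V_n/2}\to0 .
\]
This identifies the finite-dimensional limits, jointly with $\bW_n$.

Square-integrable martingales that start at zero are tight if their predictable variations are tight with continuous limits (Jacod and Shiryaev, 2003, Theorem VI.4.13). Theorem \ref{thm:chaos} supplies this condition, and also the limit of $\widetilde S_{n,r}/D_n$.

\textbf{ii)} \emph{Convergence.} Let $\chi:\R\to[0,1]$ be even and continuous, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Take a Poisson process $\{(x_i,\mathbf y_i)\}$ on $[0,\infty)\times\mathcal S$ with intensity $dx\otimes\mu$. Let $(L^\eps,\widetilde L^\eps)$ be the compound Poisson process whose jump at $x_i$ is $(J_\eps(\mathbf y_i),\widetilde J_\eps(\mathbf y_i))$, where
\[
J_\eps(\mathbf y)=\sum_hy_h\chi(y_h/\eps),\qquad\widetilde J_\eps(\mathbf y)=\sum_hy_h^2\chi(y_h/\eps).
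\]
Use \eqref{eq:laplace} with $\varphi_r(x,y)=-\im(h_r(x)y+\widetilde h_r(x)y^2)\chi(y/\eps)$, for real step functions $h_r$ and $\widetilde h_r$. It shows that the correspondingly truncated sums converge to independent copies of $(L^\eps,\widetilde L^\eps)$, independent of $\bW$, evaluated at $M_{r,\tau}$.

By the symmetry of $Z_t$, the omitted terms $(Y_t/b_n)[1-\chi(Y_t/(\eps b_n))]$ are martingale differences. Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:small}
\sum_{t\le n}\E\big[(Y_t/b_n)^2\I\{|Y_t|\le2\eps b_n\}\big]\le C\eps^{2-\tau_n}.
\end{equation}
So the truncation error in both coordinates vanishes as $n\to\infty$ and then $\eps\to0$.

It remains to let $\eps\to0$ in the limit processes. Since $0<\|Q\|_2\le\|Q\|_\tau=1$, the process $\widetilde L^\eps$ increases to a nonzero $\tau/2$-stable subordinator $\widetilde L$.

For $\eps'<\eps$, put $D=L^\eps-L^{\eps'}$, and take it independent of $\bW$. Apply \eqref{eq:laplace} to the difference of the two truncations. By \eqref{eq:small} and Fatou's lemma, $\E[D(M_{1,\tau}(1))^2]\le C\eps^{2-\tau}$. A L\'evy process satisfies $\E[D(x)^2]\ge\min(x,x^2)\E[D(1)^2]$. Since $M_{1,\tau}(1)>0$, we get $\E[D(1)^2]\le C\eps^{2-\tau}$.

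By Doob's inequality, along $\eps=2^{-k}$ the processes $L^\eps$ converge a.s., uniformly on compact sets, to a L\'evy process $L$. At fixed times the convergence holds in probability along all $\eps\to0$. By the homogeneity of $\mu$, for $A>0$ the process $AL^\eps(\cdot)$ has the law of $L^{A\eps}(A^\tau\,\cdot)$. Hence $L$ is strictly $\tau$-stable. Its jumps are $J(\mathbf y_i)$, where $J=\lim_kJ_{2^{-k}}$ exists $\mu$-a.e.

\emph{Nondegeneracy.} We must exclude that the returns within a cluster cancel. Suppose that $J=0$ $\mu$-a.e. By Fubini's theorem, there is $y>0$ such that
\begin{equation}\label{eq:cancel}
\sum_{h\in\Z}\Theta_h\,\chi(2^ky\Theta_h)\to0\quad\text{a.s., as }k\to\infty .
\end{equation}
For $h\ge1$, the variables $\Theta_h[1-\chi(2^ky\Theta_h)]$ are martingale differences bounded by $2^{1-k}/y$. Their sum of squares is finite, and tends to zero a.s.\ as $k\to\infty$. Stop this martingale when its sum of squares first exceeds a given level. It follows that its series converges a.s., and that the sum tends to zero in probability as $k\to\infty$.

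Hence $\sum_{h\ge0}\Theta_h$ converges a.s., and it is the limit in probability of the part $h\ge0$ of \eqref{eq:cancel}. The part $h<0$ depends only on $\{Z_j^*\}_{j<0}$. So $\sum_{h\ge0}\Theta_h$ is a.s.\ a function of $\{Z_j^*\}_{j<0}$.

On a dyadic block of indices $h\ge1$, the Cauchy--Schwarz inequality and $\tau<2$ give
\[
\sum|c^*_{sh}\Theta_h|\le C\Big(\sum\Theta_h^2\Big)^{1/2}\le C\Big(\sum|\Theta_h|^\tau\Big)^{1/\tau}.
\]
By Lemma \ref{lem:cluster} and the Borel--Cantelli lemma, the right side decays geometrically along the blocks. Thus $\sum_{h\ge1}|c_{sh}^*\Theta_h|<\infty$ a.s.

Now condition on all the $Z_j^*$ with $j\ne0$. The variable $Z_0^*$ has a symmetric density. So $\sum_{h\ge0}\Theta_h$ is constant on a set of values of $Z_0^*$ that has positive Lebesgue measure in $(0,\infty)$. On that half-line, $g$ is affine with slope $\theta+\gamma$. Fix a point $z_0$ of the set, and evaluate the $\Theta_h$ at $Z_0^*=z_0$. Comparing with $Z_0^*=z_0+w$, we find that
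\[
w+\sum_{h\ge1}\Theta_h\big(e^{(\theta+\gamma)c^*_{sh}w}-1\big)=0
\]
for all $w$ in a set of positive measure. The left side is an entire function of $w$, so it vanishes identically. Divide by $w$, and let $w\to\infty$ along the imaginary axis. Each term of the series tends to zero and is dominated by $|(\theta+\gamma)c^*_{sh}\Theta_h|$. We obtain $1=0$, a contradiction. The L\'evy measure of $L$ is therefore nonzero. \qed

\subsubsection*{Proof of Corollary \ref{cor:raw}:}

Since $\rho(h)<1$ for $0<h<s$, the coordinates of $(\Lambda_r)$ are a.s.\ distinct. Their joint law is invariant under cyclic shifts, so $R=\arg\max_r\Lambda_r$ is uniform. We have $\ln(\ell_r/\ell_{r'})=\delta_n^{-1/2}(\Lambda_{n,r}-\Lambda_{n,r'})$. It follows that $R_n\jto R$ and that $\sum_{r\ne R_n}\ell_r/\ell_{R_n}\to0$ in probability.

By Theorems \ref{thm:ext} and \ref{thm:price}, the normalized maxima, sums and sums of squares of the adjusted returns are tight in each season. The limits of the sums of squares over the whole sample are strictly positive. After division of the $X_t$ by $\ell_{R_n}$, only the season $R_n$ therefore contributes.

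The convergence in those theorems is joint with $(\Lambda_{n,r})$. Their limits are independent of $(\Lambda_r)$, and hence of $R$, and have the same law for every $r$. All the assertions now follow from the continuous mapping theorem. \qed

\end{document}
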